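# Computability of Suboptimality Bounds for Partially Observable Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider partially observable stochastic shortest path problems with costs of both signs, under the standard assumptions that a proper policy exists and improper policies have infinite cost. We show that every such problem has a finite certificate that turns the Bellman residual into a suboptimality bound, so that $\epsilon$-approximation is decidable. Our main result is that no computable time bound is possible. There is a single environment with ten nonterminal states, and a sensor that reports the exact state 99% of the time, in which every decidable language reduces in polynomial time to distinguishing optimal cost 0 from optimal cost 1. Only the costs depend on the input. No computable function of problem size bounds the expected duration of a near-optimal policy or the ratio of error to Bellman residual, and it is undecidable whether the standard assumptions hold. If improper policies are only required to have infinite cost from the initial belief, approximation itself becomes undecidable.

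## 1 Introduction

In a stochastic shortest path problem, an agent must reach a terminal state at minimum expected total cost. The theory of Bertsekas and Tsitsiklis [3] allows individual costs to be negative, provided that failing to terminate is infinitely expensive. The model therefore covers tasks in which rewards are collected on the way to a goal. Patek [13] extends the theory to partially observable Markov decision processes (POMDPs).

Dynamic programming for a POMDP usually has to be stopped before it converges, so we need to know how far the current solution is from optimal. Hansen [7] gives a simple bound in terms of the Bellman residual when costs are positive. He argues that bounds also exist for arbitrary costs, and concludes that value iteration from a uniformly improvable function converges geometrically and that $\epsilon$-approximation is decidable. He leaves open how good such bounds can be made.

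In this paper, we settle the worst case of that question under partial observability. We first prove that the standard assumptions are equivalent to the existence of a finite certificate. This gives residual bounds for arbitrary costs and a complete proof of Hansen's two conclusions. We then show that the constants in these bounds, and in any other valid bounds, grow faster than every computable function of problem size. Approximating the optimal cost is as hard as any decidable problem.

Very little partial observability is needed. The hard instances are ordinary Markov decision processes whose sensor occasionally returns no reading. If the sensor never fails, the problem is solvable in polynomial time by linear programming. Our result holds for every fixed rational failure probability strictly between 0 and 1.

## 2 Background

We first review the model and its dynamic programming operator, and then earlier work on bounds and decidability.

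### 2.1 Stochastic shortest path problem

A problem has nonterminal states $S=\{1,\dots,n\}$, a terminal state $t$, and finite sets of actions $U$ and observations $Z$. Action $u$ moves state $i$ to $j$ with probability $p_{ij}(u)$, at cost $g(i,u,j)$. Observation $z$ then occurs with probability $p_z(j,u)$. Costs are not observed. All data are rational, and $G=\max|g(i,u,j)|$. We call everything except the costs the *environment*.

A *policy* $\pi$ maps observation histories to actions. A *belief* $b$ is a distribution on $S$, and we identify state $i$ with the belief concentrated on $i$. A policy is *stationary* if its action depends only on the current belief.

Let $\tau$ be the number of actions taken until termination, and let $C^k_\pi(b)$ be the expected cost of the first $k$ steps from $b$. Define

$$J_\pi(b)=\limsup_{k\to\infty}C^k_\pi(b),\qquad J^*(b)=\inf_\pi J_\pi(b).$$

A policy is *proper from* $b$ if $\tau<\infty$ with probability 1.

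**Assumption 1.** *The terminal state is absorbing and cost-free. A special observation $z_t$ occurs exactly on transitions into it.*

**Assumption 2.** *Some policy is proper from every state.*

**Assumption 3.** *If a stationary policy $\mu$ is not proper from a state $i$, then $J_\mu(i)=+\infty$.*

We will see that Assumption 3 implies the same property for all policies and all beliefs, with a limit in place of the limit superior. Our lower bounds therefore also hold under these stronger formulations.

### 2.2 Dynamic programming

Let $g(b,u)$ be the expected cost of action $u$ at belief $b$, and let $b^{u,z}$ be the updated belief. For a bounded function $J$ on beliefs, put

$$P_uJ(b)=\sum_{z\ne z_t}\Pr(z\mid b,u)\,J(b^{u,z}),\qquad TJ(b)=\min_{u\in U}\{g(b,u)+P_uJ(b)\}.$$

If $b_k$ denotes the belief after $k$ steps, then

$$T^kJ(b)=\min_\pi\big\{C^k_\pi(b)+E_\pi[J(b_k);\ \tau>k]\big\}.\tag{1}$$

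Randomized policies do not lower this minimum. The operator $T$ is monotone, concave in $J$, and nonexpansive in the supremum norm $\|\cdot\|$. It maps rational piecewise-linear concave functions to functions of the same kind, and it can be computed exactly on them [17].

The *Bellman residual* of $J$ is $\|TJ-J\|$. The function $J$ is *uniformly improvable* if $TJ\le J$. A stationary policy is *greedy* for $J$ if it attains the minimum in $TJ$.

### 2.3 Suboptimality bounds

The error of a value function is bounded by its residual times a suitable bound on the expected number of steps until termination. For positive costs, the number of steps is controlled by the cost.

**Theorem 1** (Hansen [7]). *Suppose transitions into nonterminal states cost at least $c_1>0$, and transitions into $t$ cost at least $c_0$. If $J$ is uniformly improvable, then*

$$0\le J-J^*\le\|TJ-J\|\Big(\frac{J-c_0}{c_1}+1\Big).$$

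These bounds are developed further in [8]. For arbitrary costs, [7] considers the cheapest way to avoid termination for $k$ steps, and uses the fact that its cost diverges with $k$. That argument is given for a finite state set. Over beliefs, it is not immediate that the divergence is uniform, and a positive probability of termination can be arbitrarily small. Section 3 deals with both points.

### 2.4 Decidability

Madani, Hanks and Condon [10] show that approximation is undecidable for general undiscounted POMDPs. For goal-directed POMDPs with positive costs, Chatterjee et al. [5] show that approximation is decidable and that the optimal cost is at most doubly exponential. They also prove undecidability for costs of both signs, but their reduction creates cycles of negative expected cost, which Assumption 3 excludes.

Our hard instances use the following sensor, studied by Chen and Liew [6].

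**Definition 1.** *An* erasure sensor *with failure probability $\sigma$ reports each new nonterminal state with probability $1-\sigma$, and otherwise returns a blank. It always reports termination.*

Such problems are *revealing* POMDPs [2]. For this class, approximating the optimal average cost is EXPTIME-complete [1]. We will see that total cost behaves very differently.

## 3 Certificates and proper policies

A uniformly improvable function is one that $T$ does not increase. We use functions that $T$ increases by a definite amount.

**Definition 2.** *A* certificate *is a bounded function $h$ on beliefs, together with a number $\gamma>0$, such that $Th\ge h+\gamma$.*

Equivalently, every action costs at least $\gamma$ after the costs are shaped by the potential $h$, in the sense of [12].

**Theorem 2.** *Let $(h,\gamma)$ be a certificate. For every policy $\pi$, belief $b$ and horizon $k$,*

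$$C^k_\pi(b)\ge h(b)+\gamma E_\pi[\min(\tau,k)]-\|h\|\Pr\nolimits_\pi(\tau>k).\tag{2}$$

*If $E_\pi[\tau]=\infty$, then $C^k_\pi(b)\to\infty$. Otherwise, $E_\pi[\tau]\le(J_\pi(b)-h(b))/\gamma$.*

*Proof.* Every action satisfies $g(b,u)\ge\gamma+h(b)-P_uh(b)$. Summing this inequality over the first $\min(\tau,k)$ steps and taking expectations gives (2). The other claims follow by letting $k\to\infty$. $\square$

**Theorem 3.** *Given Assumption 1, Assumption 3 holds if and only if there is a certificate. In that case, a rational piecewise-linear concave certificate can be found by a finite search.*

*Proof.* A certificate implies Assumption 3 by Theorem 2. We prove the converse in three steps.

*Step 1: safe beliefs.* Call a set of states *$k$-safe* if some single policy cannot terminate within $k$ steps from any of its members. A set is $(k+1)$-safe exactly when some action cannot terminate from it and, for each observation, leads to a $k$-safe set of possible states. The families of $k$-safe sets decrease with $k$, so they are constant from $k_0=2^n$ on.

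Call a belief *safe* if its support is $k_0$-safe. Call an action *safe* at that belief if it cannot terminate and leads only to safe beliefs. Every safe belief has a safe action, and both notions are preserved when the support shrinks. A policy that cannot terminate within $m+k_0$ steps uses safe actions during its first $m$ steps.

*Step 2: safe behavior is eventually expensive.* We claim that, for some $m$, every policy that starts from a state and uses safe actions for $m$ steps has $C^m_\pi>k_0G$. Suppose not. We use a vanishing discount argument in the manner of Schäl [16].

For $0<\lambda<1$, let $V_\lambda(b)$ be the minimum $\lambda$-discounted cost from a safe belief $b$ using safe actions. A policy that is safe from $b$ is safe from each state in its support, so $V_\lambda(b)\ge\sum_{i:\,b_i>0}b_iV_\lambda(i)$. Thus $V_\lambda$ attains its minimum $\underline V_\lambda$ at a state $i_\lambda$. The function $f_\lambda=V_\lambda-\underline V_\lambda$ lies between 0 and $2G/(1-\lambda)$, and satisfies

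$$(1-\lambda)\underline V_\lambda+f_\lambda(b)=\min_{u\text{ safe}}\{g(b,u)+\lambda P_uf_\lambda(b)\}.\tag{3}$$

For any safe $u$, the right side is at most $g(b,u)+P_uf_\lambda(b)$. Summing along a safe $m$-step policy of cost at most $k_0G$ gives

$$m(1-\lambda)\underline V_\lambda\le k_0G+2G/(1-\lambda).$$

By supposition this holds for every $m$, so $\underline V_\lambda\le0$.

Choose a sequence $\lambda_l\uparrow1$ along which $i_{\lambda_l}$ is a fixed state $i$, and let $f=\liminf_l f_{\lambda_l}$. Then $f\ge0$ and $f(i)=0$. For each safe $b$ with $f(b)<\infty$, take a subsequence along which $f_{\lambda_l}(b)\to f(b)$ and the minimizing action in (3) is constant. Call that action $\mu(b)$. Since $P_uf_\lambda(b)$ is a finite sum of nonnegative terms, (3) yields

$$g(b,\mu(b))+P_{\mu(b)}f(b)\le f(b).$$

Started from $i$, the stationary policy $\mu$ therefore stays among the safe beliefs where $f$ is finite. It never terminates, and $C^k_\mu(i)\le0$ for all $k$. This contradicts Assumption 3 and proves the claim.

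*Step 3: the certificate.* Let $M=m+k_0$. From any state, each $M$-step policy either has a positive probability of termination or has positive expected cost. There are finitely many states and $M$-step policies. So there are an integer $K$ and a rational $\gamma>0$ such that

$$C^M_\pi(i)+K\Pr\nolimits_\pi(\tau\le M)\ge M\gamma\quad\text{for all }i,\pi.\tag{4}$$

By linearity, (4) holds from every belief. By (1), it says that $T^M(-K)\ge-K+M\gamma$, where $-K$ denotes a constant function. Put

$$h=\frac1M\sum_{k=0}^{M-1}T^k(-K).$$

Concavity of $T$ gives $Th\ge\frac1M\sum_{k=1}^{M}T^k(-K)\ge h+\gamma$. To find this certificate, enumerate pairs $(M,K)$ until $T^M(-K)(i)>-K$ for every state $i$. $\square$

A certificate gives residual bounds without any restriction on the signs of the costs.

**Theorem 4.** *Let $(h,\gamma)$ be a certificate and let $J$ be bounded. Put $r=\|TJ-J\|$ and $\rho=\max\{0,\sup(TJ-J)\}$. If $\rho<\gamma$, then a greedy policy $\mu$ for $J$ is proper from every belief, and*

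$$J-r\,\frac{J-h}{\gamma}\ \le\ J^*\ \le\ J_\mu\ \le\ J+\rho\,\frac{J-h}{\gamma-\rho}.\tag{5}$$

*Proof.* Summing $TJ\le J+\rho$ along $\mu$ gives

$$C^k_\mu(b)\le J(b)+\rho E_\mu[\min(\tau,k)]+\|J\|\Pr\nolimits_\mu(\tau>k).$$

Together with (2), this shows that $E_\mu[\tau]$ is finite. Letting $k\to\infty$ then gives $E_\mu[\tau]\le(J(b)-h(b))/(\gamma-\rho)$. This proves the upper bound, and shows that $J\ge h$.

For the lower bound, it suffices to consider a policy $\pi$ with $J_\pi(b)\le J(b)$. By Theorem 2, $E_\pi[\tau]\le(J(b)-h(b))/\gamma$. Summing $TJ\ge J-r$ along $\pi$ gives $J_\pi(b)\ge J(b)-rE_\pi[\tau]$. $\square$

Theorem 1 is the case $\rho=0$, $h\equiv c_0-c_1$, $\gamma=c_1$.

**Theorem 5.** *Under Assumptions 1–3, for every $L$ there is an $m$ such that*

$$\|T^mJ-T^mJ'\|\le\tfrac12\|J-J'\|\quad\text{whenever }\|J\|,\|J'\|\le L.$$

*Value iteration converges to $J^*$ uniformly and geometrically from every bounded function. There is an algorithm that, given the problem and $\epsilon>0$, computes $J^*$ within $\epsilon$ and an $\epsilon$-optimal policy.*

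*Proof.* As observed in [7], choosing actions uniformly at random is proper. This policy induces a finite Markov chain, so its expected duration has a finite maximum $D$ over starting states. By (1) and (2), for all $k$,

$$-2\|h\|-\|J\|\le T^kJ\le GD+\|J\|.\tag{6}$$

Let $\pi$ attain $T^mJ'(b)$ in (1). Then $C^m_\pi(b)\le GD+2L$, so (2) gives

$$\Pr\nolimits_\pi(\tau>m)\le\frac{GD+2L+2\|h\|}{\gamma m},$$

which is at most $1/2$ for large $m$. Using the same $\pi$ for $J$ gives $T^mJ(b)-T^mJ'(b)\le\frac12\|J-J'\|$. The first claim follows by symmetry.

By (6), the iterates of any bounded function stay in a bounded set. They therefore converge geometrically to a fixed point of $T$, and this fixed point is $J^*$ by Theorem 4. The algorithm finds a certificate and then iterates from zero until $\rho<\gamma$ and the outer bounds in (5) differ by at most $\epsilon$. $\square$

**Example** A hidden fair coin is tossed again after every step. The agent may stop at no cost, or guess the coin at cost $-1$ if right and $3$ if wrong. With complete observability, Assumption 3 would fail. With no observations, $h(b)=1-4\max_jb_j$ and $\gamma=1$ form a certificate. Here $J^*(b)=\min\{0,\,3-4\max_jb_j\}$. Theorem 2 bounds the duration of an optimal policy by 2 when the coin is initially known, and by 1 at the uniform belief. Both bounds are exact.

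## 4 Nonnegative transition costs

Theorem 3 does not say how long the search for a certificate takes. If zero costs are allowed but negative costs are not, no search is needed.

**Theorem 6.** *Suppose Assumptions 1–3 hold and all costs are nonnegative. Let $Q$ be a common denominator of the data, and let $M=2^n$. Then there is a certificate with $h\ge-1$ and $1/\gamma=MQ^{2M+1}$.*

*Proof.* Repeat Step 1 of the proof of Theorem 3, but require that the policy also incurs no cost. If some single state were $M$-safe in this sense, a stationary policy could avoid both cost and termination forever, contradicting Assumption 3. So $C^M_\pi(i)+\Pr_\pi(\tau\le M)$ is always positive. It is an integer multiple of $Q^{-(2M+1)}$, and so (4) holds with $K=1$ and the stated $\gamma$. Finally, $T^k(-1)\ge-1$ for all $k$. $\square$

Thus, for nonnegative costs, the expected duration of an optimal policy is at most doubly exponential, as it is for positive costs [5].

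## 5 General case

We now show that no bound of this kind exists when costs have both signs.

Fix a deterministic universal Turing machine $\mathcal U$ with start state $q_0$ and halting states $\mathsf{acc}$ and $\mathsf{rej}$. Its tape is infinite to the right, and it never moves left from the first cell.

**Theorem 7.** *Fix a rational $\sigma\in(0,1)$. There is an environment with ten nonterminal states and an erasure sensor with failure probability $\sigma$, satisfying Assumptions 1 and 2, and a polynomial-time map from inputs $w$ of $\mathcal U$ to cost functions, with the following properties.*

*(a) Assumption 3 holds if and only if $\mathcal U$ halts on $w$.*

*(b) For every state $i$, $J^*(i)=0$ if $\mathcal U$ accepts $w$, and $J^*(i)=1$ if $\mathcal U$ rejects $w$.*

*(c) Suppose $\mathcal U$ accepts $w$ in $H$ steps. Then every policy with $J_\pi(i)\le1/2$ has $E_\pi[\tau]\ge2^H$. Moreover, there is a proper policy, independent of $w$, whose value function $J_0$ is uniformly improvable and whose iterates $J_k=T^kJ_0$ satisfy*

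$$J_k(i)-J^*(i)=1\quad\text{and}\quad\|TJ_k-J_k\|\le2G\sigma^k\qquad\text{for all }k\le H.$$

The idea is that the agent writes out a computation of $\mathcal U$ during each run of sensor failures. The expected cost of such an attempt is a square, which measures the first mistake. An endless correct computation costs nothing, and allows the agent to avoid termination for free. If $\mathcal U$ halts, every sufficiently long attempt contains a mistake, and avoiding termination becomes infinitely expensive.

Several ingredients are classical. The encoding of computations by word pairs is the textbook one [9]. Testing equality of words with a square goes back to Nasu and Honda [11], and embedding a linear system in a stochastic one goes back to Turakainen [18]; see Rote [14] for an account. Infinite correspondences are studied by Ruohonen [15] and applied to probabilistic automata by Blondel and Canterini [4]. What we add is a way to charge the square incrementally between sensor reports, so that Assumption 3 holds from every state exactly when the machine halts.

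### 5.1 Encoding a computation

A configuration of $\mathcal U$ is written as a word of tape symbols, with the machine state placed just before the scanned cell. If the state comes last, the scanned cell is blank. Let $\#$ be a separator. A *tile* is one of the following pairs of words, called its top and bottom, where $e$ ranges over tape symbols.

- The pairs $(e,e)$ and $(\#,\#)$.
- For an instruction that reads $c$ in state $q$, writes $c'$, enters $q'$ and moves right, the pair $(qc,\ c'q')$. If $c$ is blank, also $(q\#,\ c'q'\#)$.
- For such an instruction that moves left, the pairs $(eqc,\ q'ec')$. If $c$ is blank, also $(eq\#,\ q'ec'\#)$.
- The pairs $(e\,\mathsf{acc},\ \mathsf{acc})$ and $(\mathsf{acc}\,e,\ \mathsf{acc})$.

There is also a *closing pair* $*=(\mathsf{acc}\#\#,\ \#)$, which is not a tile.

For a sequence $\alpha$ of pairs, let $\mathrm{top}(\alpha)$ and $\mathrm{bot}(\alpha)$ be the concatenations of its tops and bottoms. Let $I=q_0w\#$. A sequence of tiles $\alpha$ is *consistent* if one of $\mathrm{top}(\alpha)$ and $I\,\mathrm{bot}(\alpha)$ is a prefix of the other. It is a *solution* if $\mathrm{top}(\alpha*)=I\,\mathrm{bot}(\alpha*)$.

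**Lemma 1.** *If $\mathcal U$ runs forever on $w$, there is an infinite sequence of tiles whose prefixes are all consistent. If $\mathcal U$ halts, only finitely many sequences are consistent. A solution exists if and only if $\mathcal U$ accepts. Every solution is consistent and has at least as many tiles as the computation has steps.*

*Proof.* Cut a consistent sequence after each tile containing $\#$. We show by induction that, at each cut, $I\,\mathrm{bot}(\alpha)=\mathrm{top}(\alpha)\,C\#$ for some configuration $C$. Initially $C=q_0w$.

Within a tile, $\#$ occurs only at the ends of words. So the tops of the next piece spell a prefix of $C\#$, and all of $C\#$ if the piece is complete. In a complete piece, one tile covers the state symbol and the others copy their symbols. Its bottoms therefore spell $C'\#$, where $C'$ is the successor of $C$ if $C$ is not halting, and is $C$ with one tape symbol erased if $C$ is accepting. A complete piece exists unless $C$ is rejecting or $C=\mathsf{acc}$.

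Finally, $\alpha$ is a solution exactly when $I\,\mathrm{bot}(\alpha)=\mathrm{top}(\alpha)\,\mathsf{acc}\#$. The left side ends in $\#$ only at a cut, so this says that $\alpha$ ends at a cut with $C=\mathsf{acc}$. All the claims follow. $\square$

We next turn words into numbers. Number the symbols $1,2,\dots$, and fix an integer base $B\ge40/\sigma$ that is more than twice the number of symbols. Let $[W]\in[0,1/2]$ be the base-$B$ fraction whose digits are the word $W$. If two words, padded with zeros, first differ in position $l$, then

$$\big|[W]-[W']\big|\ge B^{-l}/2.\tag{7}$$

For a sequence of pairs $\alpha$, define

$$X=[\mathrm{top}(\alpha)],\quad Y=[\mathrm{bot}(\alpha)],\quad x=B^{-|\mathrm{top}(\alpha)|},\quad y=B^{-|\mathrm{bot}(\alpha)|}.$$

We write $y_\alpha$ when the sequence must be shown. The *discrepancy* of $\alpha$ is

$$d_\alpha=2B^{|I|+2}\big([\mathrm{top}(\alpha)]-[I\,\mathrm{bot}(\alpha)]\big)=2B^{|I|+2}\big(X-[I]-B^{-|I|}Y\big).$$

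If $\alpha$ is a solution, then $d_{\alpha*}=0$. Otherwise the two words of $\alpha*$ differ by position $|I|+|\mathrm{bot}(\alpha)|+2$, and (7) gives

$$d_{\alpha*}^2\ge y_\alpha^2.\tag{8}$$

Appending a pair $a=(W,W')$ replaces $X,Y,x,y$ by $X+[W]x$, $Y+[W']y$, $B^{-|W|}x$, $B^{-|W'|}y$. Consider the row vector

$$v_\alpha=(x,\ y,\ Xx,\ Xy,\ Yx,\ Yy,\ x^2,\ xy,\ y^2).$$

For each pair $a$, including $*$, there are a matrix $A_a$ and a column vector $c_a$ such that

$$v_{\alpha a}=v_\alpha A_a,\qquad d_{\alpha a}^2-d_\alpha^2=v_\alpha c_a.\tag{9}$$

The first identity follows from the update rule. The second holds because $d_\alpha$ is affine in $X,Y$, and $d_{\alpha a}-d_\alpha$ is linear in $x,y$.

The matrix $A_a$ does not depend on $w$. Each of its columns has absolute sum at most $2/B$. Its last column has one nonzero entry, which is positive and on the diagonal. The vector $c_a$ is computable from $w$ in polynomial time.

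### 5.2 The environment and its costs

The *signature* of a distribution $b$ on the states $1,\dots,10$ is

$$s(b)=(b_1-b_{10},\ \dots,\ b_8-b_{10},\ b_9).$$

Suppose $v\in\mathbb R^9$ has entries of absolute value at most $1/20$, and $v_9\ge0$. Then $v$ is the signature of the distribution $\beta(v)$ given by

$$b_{10}=\Big(1-\sum_{l=1}^9v_l\Big)\Big/9,\qquad b_9=v_9,\qquad b_l=b_{10}+v_l\quad(l\le8).$$

Since $11/180\le b_{10}\le28/180$, all these probabilities lie in $[0,1/4]$. Let $\nu=\beta(v_\emptyset/20)$, where $\emptyset$ is the empty sequence.

The actions are the tiles, an action $\mathsf{check}$, and actions $\mathsf{restart}_j$ and $\mathsf{stop}_j$ for each state $j$. Table 1 gives their effects in state $i$. The tile transitions are well defined because $2/(B\sigma)\le1/20$. No transition depends on $w$, and Assumption 2 holds because the agent can always stop.

| Action | Next state | Basic cost |
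|---|---|---|
| tile $a$ | drawn from $\beta(s(i)A_a/\sigma)$ | $20\,s(i)c_a/\sigma$ |
| $\mathsf{check}$ | $t$ if $i=9$, otherwise drawn from $\nu$ | $20\,s(i)c_*/\sigma$ |
| $\mathsf{restart}_j$ | drawn from $\nu$ | $-R$ if $i=j$, otherwise $R$ |
| $\mathsf{stop}_j$ | $t$ | $1-R$ if $i=j$, otherwise $1+R$ |

Table 1: Transitions and basic costs. Here $R=1+G_0/(1-\sigma)$, where $G_0$ is the largest absolute basic cost in the first two rows.

We call a draw from $\nu$, whether by a restart or by a check that does not terminate, a *reset*. Two charges are added to the basic costs.

- Every reset costs $d_\emptyset^2$.
- Every transition carries a *fee*, equal to $R$ if it enters $t$ and $(1-\sigma)R$ otherwise.

In expectation, the fee is the same as a payment of $R$ for each sensor report, including the report of termination. An agent that receives a report can recover this payment by naming the state. This makes it unprofitable to use the report in any other way.

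### 5.3 Proof of Theorem 7

Fix a policy and a starting state. We divide the process into *phases*.

- An *informed phase* begins at time 0 and at each report of a nonterminal state.
- A *writing phase* begins at each reset, just before the sensor is read.

A phase ends at the next report, reset or termination. Until then all observations are blank. So the history at the start of a phase determines its *plan*: a sequence $\alpha$ of tiles that is either infinite or followed by a check, restart or stop.

We charge each phase the basic costs of its actions. In addition, we charge $d_\emptyset^2$ to each writing phase and $R$ to each informed phase. Let $\varphi$ be the expected charge of a phase and $\psi$ its probability of ending in termination, both conditional on the history at its start.

*Informed phases.* The expected number of actions is at most $1/(1-\sigma)$. So tiles and checks contribute at least $-G_0/(1-\sigma)=1-R$. After any tile, no state has probability above $1/4$, and a restart or stop has expected basic cost at least $R/2$. Naming the wrong state immediately also has positive cost, and an immediate correct stop gives $\varphi=\psi=1$.

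It follows that $\varphi\ge1\ge\psi$, with one exception. An immediate correct restart has $\varphi=\psi=0$, and is followed by a writing phase.

*Writing phases.* Let $\alpha$ be the first $k$ tiles of the plan. The phase is still running after them with probability $\sigma^{k+1}$. Sensor failures are independent of the state, so by (9) the belief then has signature $\sigma^{-k}v_\alpha/20$. If the next action is the tile or closing pair $a$, it contributes

$$\sigma^{k+1}\cdot\frac{20}{\sigma}\cdot\frac{\sigma^{-k}v_\alpha}{20}\,c_a=d_{\alpha a}^2-d_\alpha^2$$

to $\varphi$. These contributions telescope, which gives Table 2.

| Plan | $\varphi$ | $\psi$ |
|---|---|---|
| infinite sequence of tiles | limit of $d_\alpha^2$ over its prefixes | $0$ |
| $\alpha$, then $\mathsf{check}$ | $d_{\alpha*}^2$ | $\sigma y_\alpha^2/20$ |
| $\alpha$, then $\mathsf{restart}_j$ | at least $d_\alpha^2+\sigma^{k+1}R/2$ | $0$ |
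| $\alpha$, then $\mathsf{stop}_j$ | at least $d_\alpha^2+\sigma^{k+1}$ | $\sigma^{k+1}$ |

Table 2: Writing phases, where $\alpha$ has $k$ tiles.

Call a writing phase *solving* if its plan is a solution followed by a check. A solving phase has $\varphi=0$ and $\psi>0$. By (8) and the preceding analysis,

$$\varphi\ge\psi\ge0\quad\text{in every phase that is not solving.}\tag{10}$$

*Total cost.* Let $\Phi_k$ be the sum of $\varphi$ over phases begun by the end of step $k$, and let $\Phi=\lim_k\Phi_k$. Then

$$\big|C^k_\pi(i)-E[\Phi_k]\big|\le\text{const}\cdot\Pr\nolimits_\pi(\tau>k).\tag{11}$$

To see this, replace the fees by payments of $R$ per report. If the process has terminated, the number of reports equals the number of informed phases, and the charges equal the costs. Otherwise they differ by $R$ and by the remainder of the current phase, whose expected absolute cost is bounded.

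By monotone convergence, every policy that is proper from $i$ has $J_\pi(i)=E[\Phi]$. Summing over all phases, we also have

$$E\Big[\sum\psi\Big]=\Pr\nolimits_\pi(\tau<\infty).\tag{12}$$

*Proof of (a).* Suppose $\mathcal U$ halts, and let $k_1$ exceed the length of every consistent sequence. Tops of tiles have at most three symbols. So any plan with at least $k_1$ tiles has a mismatch within the first $3k_1$ positions, and the mismatch persists when more pairs are appended. By (7) and Table 2, $\varphi$ is bounded away from zero over all writing phases with such plans. There are finitely many other plans, and each has $\varphi+\psi>0$.

Hence there is a $\delta>0$ such that $\varphi+\psi\ge\delta$ in at least one of any two consecutive phases. A run that does not terminate almost surely has infinitely many phases. By (12), an improper policy therefore has $E[\Phi]=\infty$, and by (11) its cost tends to infinity. So Assumption 3 holds.

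Suppose instead that $\mathcal U$ runs forever. Let the policy restart correctly in informed phases, and play the infinite sequence of Lemma 1 in writing phases. Its discrepancies tend to zero, so every phase has $\varphi=0$. The policy never terminates, and its costs $C^k_\pi(i)$ are bounded by (11).

This policy is stationary. The beliefs within a writing phase are not concentrated on one state, and they are distinct because the probability $\sigma^{-k}y_\alpha^2/20$ of state 9 strictly decreases. So Assumption 3 fails.

*Proof of (b).* By (a) and its proof, we need only consider proper policies, for which $J_\pi(i)=E[\Phi]\ge0$. If $\mathcal U$ rejects, there are no solving phases, and (10) and (12) give $J_\pi(i)\ge1$. The action $\mathsf{stop}_i$ costs exactly 1.

If $\mathcal U$ accepts, let the policy restart correctly in informed phases and use one fixed solving plan in writing phases. This policy is proper and has $\Phi=0$.

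*Proof of (c).* Suppose $J_\pi(i)\le1/2$. By (10) and (12), the expected sum of $\psi$ over solving phases is at least $1/2$. A solution has at least $H$ tiles, so each solving phase has $\psi\le B^{-2H}/20$. The expected number of resets, and hence of steps, is therefore at least $10B^{2H}\ge2^H$.

Now let $J_0$ be the value function of the policy that stops at once, naming a most probable state. Then $1\le J_0\le G$, $J_0(i)=1$ and $TJ_0\le J_0$. By (1), $J_k(i)$ is the cost of a policy that takes at most $k$ actions before stopping. For $k\le H$, such a policy has no solving phase. So $J_k(i)=1$, whereas $J^*(i)=0$.

For $1\le k\le H$, the functions $J_{k-1}$ and $J_k$ thus agree on every belief that can follow a report. A blank occurs with probability at most $\sigma$, so

$$\|TJ_k-J_k\|=\|TJ_k-TJ_{k-1}\|\le\sigma\|J_k-J_{k-1}\|.$$

Since $-G\le J_1\le J_0\le G$, induction gives the stated bound. $\square$

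### 5.4 Implications

**Corollary 1.** *The following statements hold for partially observable stochastic shortest path problems, and already for the fixed environment of Theorem 7.*

1. *The set of problems satisfying Assumptions 1–3 is complete for the recursively enumerable sets. In particular, it is undecidable.*
2. *On these problems, $\epsilon$-approximation of $J^*$ is decidable. Every decidable language reduces to it in polynomial time, for any fixed $\epsilon<1/2$. No algorithm solves it within a computable time bound.*
3. *No computable function of problem size bounds the expected duration of a $1/2$-optimal policy, the number of steps of value iteration needed to reach error $1/2$, or the ratio $\|J-J^*\|/\|TJ-J\|$ for uniformly improvable $J\ne J^*$.*

*Proof.* Assumptions 1 and 2 can be checked from the transition graph and the observation probabilities. So the first statement follows from Theorems 3 and 7(a).

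Decidability in the second statement is Theorem 5. For the reduction, let $w$ encode a decider for the language together with its input, and apply Theorem 7(b). If an approximation algorithm had a computable time bound, we could run it for that long on the problem built from any $w$. This would give a total computable function separating the inputs that $\mathcal U$ accepts from those it rejects. These two sets are recursively inseparable.

By Theorem 7(c), any of the bounds in the third statement would give a computable bound on the running time of $\mathcal U$ on accepted inputs. Acceptance would then be decidable. $\square$

Theorem 7(c) shows that a small residual is not, by itself, evidence of a good solution. With $\sigma=0.01$, the residual can fall by a factor of at least 100 at every iteration, for as long as an arbitrary accepting computation runs, while the error at every state remains exactly 1.

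This does not conflict with Theorem 4. Each problem has a finite constant that converts residuals into errors, and the search of Theorem 3 finds one. But no procedure that halts on all inputs can supply such a constant for every valid problem. In this sense, an unbounded search is unavoidable.

### 5.5 A single initial belief

Planning algorithms often consider only the beliefs reachable from a given initial belief $b_0$. It is then natural to require only that policies that are improper from $b_0$ have infinite cost. With complete observability this changes nothing, since unreachable states can be deleted. With partial observability, decidability is lost.

**Theorem 8.** *There is a fixed environment satisfying Assumptions 1 and 2, a belief $b_0$, and a computable map from inputs $w$ to cost functions, with the following properties. Every policy that is improper from $b_0$ has $C^k_\pi(b_0)\to\infty$, and $J^*(b_0)$ is finite. If $\mathcal U$ accepts $w$, then $J^*(b_0)\le-1$. Otherwise $J^*(b_0)=0$.*

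*Proof.* The only informative observation is termination, so a policy is a sequence of actions. The state consists of a mode and three independent components: a register, a flag and a timer.

*The register.* Extend $v_\alpha$ to the vector $\hat v_\alpha$ of all 15 monomials of degree at most two in $X,Y,x,y$. Tiles still act linearly on it. Use 16 register states, with signature $(b_l-b_{16})_{l\le15}$. Every vector with entries of absolute value at most $1/32$ is the signature of a distribution. As in Section 5.2, for a small fixed rational $\theta\in(0,1)$, we can arrange that the signature after a sequence $\alpha$ of $k$ tiles is $\theta^{k+1}\hat v_\alpha$.

There is then a function $f$ of the register state, computable from $w$, with expectation

$$e_\alpha=\theta^{k+1}\big(y_\alpha^2-d_{\alpha*}^2\big).$$

By (8), $e_\alpha\le0$ unless $\alpha$ is a solution. Bottoms of tiles have at most four symbols, so a solution has $e_\alpha\ge\kappa^{k+1}$, where $\kappa=\theta B^{-8}\le1/2$.

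*The flag.* Let $\eta=\kappa^2/16$. The flag is initially on with probability $\eta$, and each tile leaves it on with probability $\eta$. Once off, it stays off.

*The modes and the timer.* In the first mode, tiles cost 1. A free action switches permanently to the second mode, where the register and flag are frozen. The timer is *waiting*, *ready* or *dead*, and is initially waiting. The second mode has two actions.

- $\mathsf{wait}$ makes a waiting timer ready with probability $1/2$.
- $\mathsf{collect}$ succeeds if the timer is ready. It then costs $-f$ and returns the timer to waiting. Otherwise it makes the timer permanently dead.

Both actions cost an additional 1 if the flag is on. A stop action, or any action used in the wrong mode, terminates at no cost.

Remaining forever in the first mode has infinite cost. After $k$ tiles $\alpha$ and $m$ steps in the second mode, the expected cost is

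$$k+m\eta^{k+1}-e_\alpha N_m,\tag{13}$$

where $N_m$ is the expected number of successful collections.

For every $\ell\ge1$, we have $N_m\le m/\ell+2^\ell$. Indeed, at most $m/\ell$ collections follow $\ell$ or more consecutive waits, and each of the others kills a live timer with probability at least $2^{-\ell}$. Choosing $\ell\ge2e_\alpha/\eta^{k+1}$ shows that (13) tends to infinity with $m$, and is bounded below for each $\alpha$.

The cost (13) can be negative only if $\alpha$ is a solution, and by Lemma 1 there are finitely many solutions. So $J^*(b_0)$ is finite, and it equals 0 if $\mathcal U$ does not accept.

Suppose $\alpha$ is a solution. Put $\xi=\kappa^{-(k+1)}\ge2^{k+1}$ and $\ell=\lceil2\log_2\xi\rceil+3$, so that $e_\alpha\ge1/\xi$ and $\ell+1\le4\xi$. Perform $2^{\ell-1}$ cycles, each consisting of $\ell$ waits and one collection, and then stop. Each collection succeeds with probability at least $1/2$. The expected flag cost per cycle is at most $4\xi\eta^{k+1}\le1/(4\xi)$. So the total expected cost is at most

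$$k-\frac{2^{\ell-1}}{4\xi}\le k-\xi\le-1.\qquad\square$$

## 6 Conclusion

For partially observable stochastic shortest path problems with arbitrary costs, we have shown that the standard assumptions are equivalent to the existence of a finite certificate. The certificate gives Bellman residual bounds, geometric convergence and an approximation algorithm. For nonnegative costs, its constants are at most doubly exponential. For costs of both signs, they have no computable bound, and approximation is hard for every decidable language. This holds in one ten-state environment with an almost perfect sensor. If the assumption on improper policies is imposed only at the initial belief, approximation is undecidable.

We have not tried to minimize the number of states, and we do not know the smallest number for which Theorem 7 holds. Its proof also relies on the sensor working some of the time. Whether Assumption 3 is decidable when nothing but termination is observed remains open.
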